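# The Bessel Approximation for Ordered Statistics Decoding: A Short Proof with an Error Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, She, Vucetic, and Li gave an upper bound $B$ on the average number of test error patterns used by ordered statistics decoding (OSD) of order $k$ on the binary-input Gaussian channel. Through a chain of approximations, they found that $B$ grows exponentially at fixed rate and is described by $A=e^{-kp_e}I_0(2k\sqrt{p_e})$. Here $k$ is the code dimension and $p_e$ is the limiting bit error probability of the $k$ most reliable positions. This paper gives a short proof in the same model, with an error term. The Bessel function comes from a union bound and the inequalities $\binom ki\le k^i/i!\le\binom{k+i}{i}$. For every fixed rate in $(0,1)$ and every $\theta>0$, we show that $|\ln(B/A)|\le\theta+O(kp_e\ln(1/p_e))$, uniformly in the blocklength and the signal-to-noise ratio (SNR). We also find the exact growth exponent of $B$ at every SNR. It shows that the order of the error term cannot be improved as $p_e\to0$, and that $B/A$ need not tend to one at a fixed SNR.

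## I. Introduction

Ordered statistics decoding (OSD) [1] applies to any binary linear code $\mathcal C(n,k)$, which makes it attractive for short-packet communication. The decoder takes hard decisions on the $k$ most reliable positions, adds a test error pattern (TEP), and re-encodes. If it stops at the correct pattern, the number of TEPs used is the guesswork of those $k$ positions.

Yue, She, Vucetic, and Li [2] bounded the mean of this guesswork by

$$
B=\sum_{j=0}^k\beta_j\,\mathbb P_E(j),\qquad \beta_j=\sum_{i=0}^j\binom ki, \tag{1}
$$

where $E$ counts the hard-decision errors in the $k$ most reliable positions. Their main theorem [2, Theorem 8] concerns the binary-input additive white Gaussian noise (BI-AWGN) channel at a fixed rate $r=k/n$. It asserts that $B$ grows exponentially and that the growth is described by

$$
A:=e^{-kp_e}I_0(2k\sqrt{p_e})\approx\frac{2^{k(2\sqrt{p_e}-p_e)\log_2e}}{\sqrt{4\pi k\sqrt{p_e}}}, \tag{2}
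$$

where $p_e$ depends only on the rate and the SNR. The theorem does not specify the accuracy of this description, so a proof must also supply an error term.

We use the model of [2] throughout. The correct TEP is recognized when it is tried, the guessing order does not use the code constraints, and column exchanges during Gaussian elimination are ignored.

### Main Contributions

*1) A short proof of the Bessel approximation:* Conditioned on one order statistic, $E$ is binomial. Exchanging the two sums in (1) then gives Bessel bounds from above and below in a few lines (Lemma 2). These bounds replace the Poisson, Stirling, dominant-term, and series approximations of [2]. Hoeffding's inequality replaces its binomial and normal approximations. For every fixed rate and every $\theta>0$, we obtain

$$
|\ln(B/A)|\le\theta+C(r,\theta)\,kp_e\ln(1/p_e)
$$

at all blocklengths and SNRs. We do not evaluate the constant, and the estimate is informative when $p_e$ is small. We also prove the exponential growth at every SNR, with its exact exponent (Theorem 2).

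*2) Guesswork bounds from one identity:* We compute the moments of a Hamming-weight guessing order exactly, for any segment of the ordered channel outputs (Theorem 1). The bound (1) follows at once. So does the family of Hölder bounds in [2, Theorem 6], after a necessary correction to one coefficient.

*3) Sharpness:* Read as an asymptotic equivalence at fixed SNR, or as an equality of growth exponents, the Bessel approximation is false in general. Both readings fail at all sufficiently high and all sufficiently low SNRs. Moreover, the order $kp_e\ln(1/p_e)$ of our error term is attained at high SNR (Theorem 3). The proof of Theorem 2 does not use this result.

Section II recalls earlier work and the classical facts that we use. Section III treats guesswork over ordered channel outputs. Section IV proves the main theorem, Section V shows that it is sharp, and Section VI concludes.

*Notation:* We write $\phi$ and $Q$ for the standard normal density and tail function. The binary divergence is $D(r\|u)=r\ln\frac ru+(1-r)\ln\frac{1-r}{1-u}$. The positive constants $c,c_1,c_2,\dots$ depend only on $r$, and $f\sim g$ means $f/g\to1$.

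## II. Previous Works

*1) Guesswork:* Trying candidates in decreasing order of posterior probability minimizes the expectation of every nondecreasing function of the number of guesses. We denote this optimal number of guesses by $G^*$. Arikan [3] bounded its moments through Rényi entropy. The upper bound in (14) below is his square-root argument, applied to Hamming shells. Saddle-point approximations for related guessing decoders appear in [4].

*2) Errors in ordered positions:* The law of $E$ is a mixture of binomial laws. This was studied by Dhakal et al. [5] and proved for general segments by Yue et al. [6, Lemma 1]. The same conditioning underlies [2, Lemma 2]. Our Lemma 1 is this known fact, with a proof included.

*3) The Bessel approximation:* The only earlier derivation known to us is that of [2]. It applies Hölder's and Jensen's inequalities on Hamming shells, transfers the result to ordered sequences, and reaches (1) as a limit in the Hölder exponent. A remark there notes a more direct route to (1). Six approximations, none with an error bound, then lead from (1) to the Bessel function:

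- The binomial mixture is replaced by a single binomial law.
- An order statistic is replaced by a normal variable.
- The binomial law is replaced by a Poisson law.
- Stirling's formula replaces $\binom ki$ by $k^i/i!$.
- The sum $\beta_j$ is replaced by its last term.
- The resulting finite sum is replaced by an infinite series.

*4) Classical facts:* The modified Bessel function satisfies [7, Ch. 10]

$$
I_0(y)=\sum_{i\ge0}\frac{(y/2)^{2i}}{(i!)^2}=\frac1\pi\int_0^\pi e^{y\cos s}\,ds. \tag{3}
$$

The integral shows that $\ln I_0$ is $1$-Lipschitz. Also $I_0(y)\sim e^y/\sqrt{2\pi y}$ as $y\to\infty$, so the two expressions in (2) are asymptotically equal when $k\sqrt{p_e}\to\infty$.

Euler's transformation [7, Eq. 15.8.1], applied to ${}_2F_1(-k,-k;1;x)$, reads

$$
\sum_{i=0}^k\binom ki^2x^i=(1-x)^{2k+1}\sum_{i\ge0}\binom{k+i}{i}^2x^i,\qquad 0\le x<1. \tag{4}
$$

For $y\ge0$, we have $Q(y)\le\frac12e^{-y^2/2}$, and $\phi(y)/Q(y)$ lies between two positive constant multiples of $1+y$ [7, §7.8]. Finally, Hoeffding's inequality [8] states that a binomial variable with $n$ trials deviates from its mean by at least $n\delta$ in a given direction with probability at most $e^{-2n\delta^2}$.

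## III. Guesswork for Ordered Channel Outputs

### A. Conditional Independence

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$, with $X$ uniform on $\{-1,+1\}$. Assume that the magnitude of the log-likelihood ratio $L$ has a continuous distribution function $F_{|L|}$. Then $U=1-F_{|L|}(|L|)$ is uniform on $(0,1)$, and smaller values of $U$ mean higher reliability.

Write $U_{(1)}<\dots<U_{(n)}$ for the order statistics of $U_1,\dots,U_n$, and set $U_{(0)}=0$ and $U_{(n+1)}=1$. Fix a segment of ranks $a,\dots,b$, of length $d=b-a+1$.

**Lemma 1.** *List the pairs of ranks $a,\dots,b$ in their order of transmission. Given $U_{(a-1)}=v$ and $U_{(b+1)}=u$, they are independent, each with the law of $(X,Y)$ conditioned on $v<U<u$.*

*Proof:* Fix a set $S$ of $d$ positions and condition on all pairs outside $S$. Let $v$ and $u$ be the $(a-1)$th and $a$th smallest values of $U_i$ outside $S$, with $v=0$ if $a=1$ and $u=1$ if $b=n$. Up to a null event, $S$ carries the ranks $a,\dots,b$ exactly when $v<U_i<u$ for every $i\in S$. In that case $v=U_{(a-1)}$ and $u=U_{(b+1)}$. Conditioning on this product event gives the stated product law. That law depends only on $(v,u)$, so we may average over $S$ and the outside pairs. ∎

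### B. Moments of the Guesswork

Let $\hat{\mathbb E}$ denote expectation under the single-pair law of Lemma 1. Let $\varepsilon=\min_x\mathbb P(x|Y)$ be the posterior probability of a hard-decision error, and put $\hat p=\hat{\mathbb E}[\varepsilon]$. Thus $\hat p$ is a function of $U_{(a-1)}$ and $U_{(b+1)}$. The number $E$ of errors in the segment has the law

$$
\mathbb P_E(j)=\binom dj\,\mathbb E\big[\hat p^{\,j}(1-\hat p)^{d-j}\big]. \tag{5}
$$

In this section, $\beta_j=\sum_{i\le j}\binom di$ and $\beta_{-1}=0$. Fix a list of all error patterns in nondecreasing order of weight, with coordinates in transmission order. Let $G^\dagger$ be the position of the true pattern in this list.

**Theorem 1.** *For every nondecreasing function $\psi$, the guesswork of the segment satisfies*

$$
\mathbb E[\psi(G^*)]\le\mathbb E[\psi(G^\dagger)]
=\sum_{j=0}^d\frac{\mathbb P_E(j)}{\binom dj}\sum_{g=\beta_{j-1}+1}^{\beta_j}\psi(g)
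\le\sum_{j=0}^d\psi(\beta_j)\,\mathbb P_E(j). \tag{6}
$$

*Proof:* Given all channel outputs, the posterior law of the segment's inputs depends only on the segment's outputs. Hence $G^*$ is optimal even among strategies that know the transmission order, which gives the first inequality. By Lemma 1, patterns of equal weight are equally likely. Given $E=j$, the position $G^\dagger$ is therefore uniform on $\{\beta_{j-1}+1,\dots,\beta_j\}$. ∎

Take $a=1$, $b=k$, and $\psi(g)=g^\omega$ with $\omega>0$. This proves [2, Theorem 7], and in particular $\mathbb E[G^*]\le B$. The choice $\psi(g)=\min(g,\beta_m)^\omega$ gives the corresponding bound for order-$m$ OSD.

**Remark 1 (The Hölder bounds).** Let $q,q'>1$ satisfy $1/q+1/q'=1$, and put $\gamma_j=\sum_{g=\beta_{j-1}+1}^{\beta_j}g^{\omega q'}$. By the power-mean inequality, the average of $g^\omega$ over the $j$th shell is at most $(\gamma_j/\binom dj)^{1/q'}$. Likewise, $\hat p\le\hat{\mathbb E}[\varepsilon^q]^{1/q}$ and $1-\hat p\le\hat{\mathbb E}[(1-\varepsilon)^q]^{1/q}$. Thus (5) and (6) give

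$$
\mathbb E[(G^*)^\omega]\le\sum_{j=0}^d\gamma_j^{1/q'}\binom dj^{1/q}\,
\mathbb E\Big[\hat{\mathbb E}[(1-\varepsilon)^q]^{\frac{d-j}{q}}\,\hat{\mathbb E}[\varepsilon^q]^{\frac jq}\Big].
$$

This is [2, Theorem 6], except that $\gamma_j$ is defined there as the smaller quantity $\int_{\beta_{j-1}}^{\beta_j}g^{\omega q'}dg$. The sum is needed. With the integral and $n=d=1$, the right side tends to $(\omega q'+1)^{-1/q'}<1$ as the noise vanishes, although $G^*\ge1$. We make no further use of these bounds.

## IV. The Achievable Guesswork Complexity of OSD

### A. The BI-AWGN Channel

From now on, the channel is BI-AWGN with noise variance $\sigma^2$, and $\mu=1/\sigma$. The rate $r=k/n\in(0,1)$ is fixed, and $a=1$, $b=k$.

For $0<u\le1$, let $t=t(u)\ge0$ be the level that $|Y|/\sigma$ exceeds with probability $u$. Let $p(u)$ be the probability of a hard-decision error given that this level is exceeded. Then

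$$
u=Q(t-\mu)+Q(t+\mu),\qquad p(u)=\frac{Q(t+\mu)}{u}. \tag{7}
$$

We have $\hat p=p(U_{(k+1)})$, and the parameter in (2) is

$$
p_e=p(r)=\frac1r\,Q\Big(\frac\sigma2F_{|L|}^{-1}(1-r)+\frac1\sigma\Big).
$$

This is the limit computed in the proof of [2, Theorem 8]. The final formula printed there drops a factor $\sigma$ from the argument of $Q$.

Given $|Y|/\sigma=t$, the error probability is $1/(1+e^{2\mu t})$, which decreases in $t$. Hence

$$
0<p(u)\le p(1)=Q(\mu)\le\tfrac12e^{-\mu^2/2}. \tag{8}
$$

### B. Bessel Bounds for a Fixed Error Probability

Let $N$ be binomial with parameters $(k,x)$, and put $B_k(x)=\mathbb E[\beta_N]$. By (5),

$$
B=\mathbb E[B_k(\hat p)]. \tag{9}
$$

**Lemma 2.** *For $k\ge1$ and $0\le x\le\frac12$,*

$$
e^{-6kx}I_0(2k\sqrt x)\le B_k(x)\le I_0(2k\sqrt x). \tag{10}
$$

*Proof:* Exchanging sums gives $B_k(x)=\sum_i\binom ki\,\mathbb P(N\ge i)$. The union bound gives $\mathbb P(N\ge i)\le\binom kix^i$, while $\mathbb P(N\ge i)\ge\mathbb P(N=i)\ge(1-x)^k\binom kix^i$. Using (4) in the lower bound, we obtain

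$$
(1-x)^{3k+1}\sum_{i\ge0}\binom{k+i}{i}^2x^i\le B_k(x)\le\sum_{i=0}^k\binom ki^2x^i.
$$

Since $\binom ki\le k^i/i!\le\binom{k+i}{i}$, the series (3) for $I_0(2k\sqrt x)$ is at least the right-hand sum and at most the left-hand sum. Finally, $1-x\ge4^{-x}$ on $[0,\frac12]$, so $(1-x)^{3k+1}\ge4^{-4kx}\ge e^{-6kx}$. ∎

### C. Dependence on the Reliability Threshold

To replace $\hat p$ by $p_e$, we need one estimate on the function $p$.

**Lemma 3.** *For every $\eta>0$, there is $C=C(r,\eta)$ such that, for all $\sigma>0$ and $0<u<1$,*

$$
\big|\sqrt{p(u)}-\sqrt{p_e}\big|\le\eta(u-r)^2+Cp_e\ln(1/p_e). \tag{11}
$$

*Proof:* Let $\mathcal J=[r/2,(1+r)/2]$. By (7), $u/2\le Q(t-\mu)\le u$. Hence, for $u\in\mathcal J$, the quantity $|t-\mu|$ is bounded in terms of $r$ alone. Differentiating (7) and using the estimate for $\phi/Q$ from Section II gives

$$
(\ln p)'(u)+\frac1u=\frac{\phi(t+\mu)/Q(t+\mu)}{\phi(t-\mu)+\phi(t+\mu)}\in\big[c_1(1+\mu),\,c_2(1+\mu)\big],\qquad u\in\mathcal J. \tag{12}
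$$

Choose $K=c_3(1+\mu)$, with $c_3$ so large that $|(\ln p)'|\le K$ on $\mathcal J$ and $[r-1/K,r+1/K]\subset\mathcal J$.

Suppose that $|u-r|\le1/K$. Since $|e^y-1|\le2|y|$ for $|y|\le\frac12$, the left side of (11) is at most

$$
K\sqrt{p_e}\,|u-r|\le\eta(u-r)^2+\frac{K^2p_e}{4\eta}.
$$

This suffices, because (8) gives $K^2\le4c_3^2\ln(1/p_e)$.

Suppose instead that $|u-r|>1/K$. By (8), the left side of (11) is at most $e^{-\mu^2/4}$. For $\mu$ above some $\mu_0(r,\eta)$, this is at most $\eta/K^2\le\eta(u-r)^2$. For $\mu\le\mu_0$, the number $p_e=Q(t(r)+\mu)/r\le\frac12$ is bounded away from zero, so the last term of (11) exceeds $1$ once $C$ is large. ∎

### D. The Bessel Approximation for Order-$k$ OSD

**Theorem 2 (Bessel approximation).** *On the BI-AWGN channel at a fixed rate $r\in(0,1)$, the guesswork complexity bound $B$ in (1) has the following properties.*

*(a) For all $n$ and $\sigma$,*

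$$
\mathbb E\big[e^{-6k\hat p}I_0(2k\sqrt{\hat p})\big]\le B\le\mathbb E\big[I_0(2k\sqrt{\hat p})\big].
$$

*(b) For every $\theta>0$, there is $C=C(r,\theta)$ such that, for all $n$ and $\sigma$,*

$$
\left|\ln\frac{B}{e^{-kp_e}I_0(2k\sqrt{p_e})}\right|\le\theta+Ckp_e\ln(1/p_e). \tag{13}
$$

*(c) For every fixed $\sigma$, the bound $B$ grows exponentially. More precisely, $\frac1k\ln B\to\Lambda:=\max_{0<u<1}f(u)$, where*

$$
f(u)=\ln\Big(1+2\sqrt{p(u)(1-p(u))}\Big)-\frac{D(r\|u)}r,
$$

*and $0<\Lambda<\ln2$.*

*Proof:* (a) Substitute (10) into (9).

(b) We may assume that $\theta\le1$. Put $\Delta=|\sqrt{\hat p}-\sqrt{p_e}|$ and $W=n(U_{(k+1)}-r)^2$, and note that $\hat p\le p_e+2\Delta$. Apply Lemma 2, the Lipschitz property of $\ln I_0$, and Lemma 3 with $\eta=\theta/28$:

$$
\left|\ln\frac{B_k(\hat p)}A\right|\le6k\hat p+2k\Delta+kp_e\le7kp_e+14k\Delta\le\frac\theta2W+Ckp_e\ln(1/p_e).
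$$

Hoeffding's inequality, applied to the number of $U_i$ below $r\pm\sqrt{w/n}$, gives $\mathbb P(W>w)\le2e^{-2w}$. Hence $\mathbb E[e^W]\le1+\int_0^\infty2e^{-w}dw=3$. By Jensen's inequality,

$$
\mathbb E[e^{\theta W/2}]\le3^{\theta/2}\le e^\theta,\qquad
\mathbb E[e^{-\theta W/2}]\ge1/\mathbb E[e^{\theta W/2}]\ge e^{-\theta}.
$$

Exponentiating the bound on $\ln(B_k(\hat p)/A)$ and averaging as in (9) proves (13).

(c) For $x\le\frac12$, the numbers $w_j=\sqrt{x^j(1-x)^{k-j}}$ are nonincreasing in $j$, and $B_k(x)=\sum_{i\le j}\binom ki\binom kjw_j^2$. For an upper bound, use $w_j^2\le w_iw_j$ and sum over all $i,j$. For a lower bound, keep the terms $i=j$ and apply the Cauchy–Schwarz inequality. Since $\sum_j\binom kjw_j=(\sqrt x+\sqrt{1-x})^k$, this gives

$$
\frac{\big(1+2\sqrt{x(1-x)}\big)^k}{k+1}\le B_k(x)\le\big(1+2\sqrt{x(1-x)}\big)^k. \tag{14}
$$

The density of $U_{(k+1)}$ is

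$$
(n-k)\binom nku^k(1-u)^{n-k-1}=(n-k)\,\kappa_n\,\frac{e^{-nD(r\|u)}}{1-u}.
$$

Here $\kappa_n=\binom nkr^k(1-r)^{n-k}$ is the largest probability of a binomial law, so it lies in $[\frac1{n+1},1]$. By (9) and (14), $B$ is therefore within a factor polynomial in $n$ of

$$
\int_0^1\frac{e^{kf(u)}}{1-u}\,du=\int_0^1e^{(k-k_0)f}\,d\nu,\qquad d\nu=\frac{e^{k_0f(u)}}{1-u}\,du,
$$

where $k_0=r/(1-r)$. The measure $\nu$ has a bounded, positive density. The function $f$ is continuous and tends to $-\infty$ at both endpoints. Hence the $k$th root of the integral tends to $e^{\max f}$. Finally, $\Lambda\ge f(r)>0$, and $\Lambda<\ln2$ by (8). ∎

**Corollary 1.** *Fix the rate $r\in(0,1)$. At every SNR,*

$$
\big|\Lambda-(2\sqrt{p_e}-p_e)\big|\le C(r,1)\,p_e\ln(1/p_e).
$$

*Along any sequence of blocklengths and SNRs with $kp_e\ln(1/p_e)\to0$, we have $B\sim A$. If also $k\sqrt{p_e}\to\infty$, as when $p_e=k^{-3/2}$, then*

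$$
B\sim\frac{2^{k(2\sqrt{p_e}-p_e)\log_2e}}{\sqrt{4\pi k\sqrt{p_e}}}.
$$

*Proof:* For the first claim, divide (13) by $k$, let $k\to\infty$, and use $I_0(y)\sim e^y/\sqrt{2\pi y}$. The second holds because $\theta$ is arbitrary. The third follows from the second and the same asymptotic formula. ∎

## V. Sharpness of the Bessel Approximation

One might hope to remove the last term of (13). The next theorem shows that this is impossible, and that its order is correct as $p_e\to0$.

**Theorem 3.** *Fix the rate $r\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\sigma$,*

$$
\lim_{k\to\infty}\frac1k\ln\frac BA\ge c\,p_e\ln(1/p_e).
$$

*For all sufficiently large $\sigma$, the same limit is negative.*

*Proof:* By Theorem 2(c), the limit equals $\Lambda-(2\sqrt{p_e}-p_e)$. As $\sigma\to\infty$, (7) gives $p_e\to\frac12$, so $2\sqrt{p_e}-p_e\to\sqrt2-\frac12>\ln2$. Since $\Lambda<\ln2$, the second claim follows.

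Now let $\mu$ be large. Implied constants below depend only on $r$. On $\mathcal J$, we have $(\ln p)'\ge c_4\mu$ by (12), and $D(r\|u)/r\le c_5(u-r)^2$. Take

$$
u=r+\delta,\qquad\delta=\frac{c_4\mu\sqrt{p_e}}{2c_5}.
$$

By (8), $\delta\le1/K$ for large $\mu$, with $K$ as in the proof of Lemma 3. Hence $u\in\mathcal J$, $p(u)\le e\,p_e$, and

$$
2\sqrt{p(u)}\ge2\sqrt{p_e}\,e^{c_4\mu\delta/2}\ge2\sqrt{p_e}+c_4\mu\sqrt{p_e}\,\delta.
$$

Since $\ln(1+2\sqrt{x(1-x)})=2\sqrt x-O(x)$, we obtain

$$
\Lambda\ge f(u)\ge2\sqrt{p_e}+c_4\mu\sqrt{p_e}\,\delta-c_5\delta^2-O(p_e)
=2\sqrt{p_e}+\frac{c_4^2}{4c_5}\mu^2p_e-O(p_e).
$$

Finally, $p_e=Q(2\mu+O(1))/r$ gives $\ln(1/p_e)=O(\mu^2)$, which proves the first claim. ∎

**Remark 2.** The excess at high SNR comes from rare blocks whose $(k+1)$th largest reliability is unusually low. These blocks contribute exponentially more to (9) than a typical block, and they are lost when $\hat p$ is replaced by its limit $p_e$. This is consistent with the numerical agreement reported in [2] at moderate lengths. By Corollary 1, the relative error in the exponent is only $O(\sqrt{p_e}\ln(1/p_e))$.

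## VI. Conclusion

On the BI-AWGN channel at a fixed rate, the Bessel approximation of the OSD guesswork bound follows from conditioning on one order statistic, comparing two series term by term, and averaging with Hoeffding's inequality. The argument gives an error term that is uniform in blocklength and SNR, and whose order cannot be improved as $p_e\to0$. At a fixed SNR, the bound grows with the exponent $\Lambda$ of Theorem 2, which the Bessel exponent $2\sqrt{p_e}-p_e$ matches to leading order for small $p_e$.
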